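# A short proof of closedness and duality in mean-variance hedging under trading constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a new proof of the closedness and duality theorems of Czichowsky and Schweizer for constrained mean-variance hedging, under their original assumptions. The price process is locally square-integrable and is an $\mathcal E$-local martingale for a regular $\mathcal E$ satisfying the reverse Hölder inequality $R_2(\mathrm P)$. The constraints are predictable, closed and met by at least one strategy. The set of terminal gains is then closed in $L^2$ exactly when the projection of the constraints on the predictable range is closed almost everywhere. If this holds and the constraints are convex, the hedging problem and its dual have solutions and conjugate value functions. The norm inequality behind these results is derived here from a discrete-time estimate that consists of two applications of the Cauchy–Schwarz inequality. Weighted maximal inequalities, BMO theory and the semimartingale topology are not needed.

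*Keywords:* Mean-variance hedging; constraints; $\mathcal E$-martingale; reverse Hölder inequality; convex duality

2020 Mathematics Subject Classification: 60G48; 60H05; 91G10; 49N15

## 1. Introduction

An investor who cannot replicate a payoff may try to approximate it in mean square by a self-financing portfolio. This is mean-variance hedging. Under convex restrictions on the portfolio, it is a projection onto a convex subset of $L^2$, and the real work is to decide whether that subset is closed.

To be specific, let the $\mathbb R^d$-valued semimartingale $S$ describe discounted prices, and write $G(\vartheta)=\int\vartheta\,\mathrm dS$. Given a payoff $H$ and an initial capital $x$, the task is to

$$\text{minimise } \mathrm E[|H-x-G_T(\vartheta)|^2]$$

over the set $\Theta_S(C)$ of square-integrable strategies with $\vartheta_t(\omega)$ in a given closed set $C(\omega,t)$. Under the no-arbitrage-type Assumption 2.1 below, Czichowsky and Schweizer found a necessary and sufficient condition for a nonempty $G_T(\Theta_S(C))$ to be closed [7, Theorem 3.1]. For convex constraints satisfying that condition, they deduced a complete duality theory [7, Theorems 5.1 and 5.2]. We prove these three theorems in full, and give them the same numbers.

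The closedness proof in [7] rests on three substantial earlier results:

- the Burkholder–Davis–Gundy inequality for $\mathcal E$-martingales of Choulli, Krawczyk and Stricker [5];
- the closedness of the space of all stochastic integrals, as in Mémin [12];
- the characterisation in [6] of closedness for constrained integrals in the semimartingale topology.

We use none of them. Our main contribution is Lemma 3.2, a discrete-time estimate with a proof of a few lines. It gives both directions of the Burkholder–Davis–Gundy inequality at once, and it is indifferent to jumps, zeros and sign changes of the density. It shows that the terminal gain controls the strategy in norm, after which closedness becomes a pointwise question in $\mathbb R^d$. For the duality, we read off the dual optimiser from the hedging error, so that no separate existence proof is required. The only results taken from elsewhere are textbook stochastic calculus and two classical selection theorems.

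Section 2 fixes the setting, and Section 3 proves the norm inequality and the closedness theorem. Section 4 records the existence of optimal strategies. Section 5 treats duality and ends with a comparison to earlier work.

## 2. Formulation of the problem

We work on $(\Omega,\mathcal F,\mathrm P)$ with a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions, where $T<\infty$. The norm of $L^2(\mathrm P)$ is $\|\cdot\|_2$, and $\mathcal P$ is the predictable $\sigma$-field on $\overline\Omega=\Omega\times[0,T]$. Integrals and brackets start at $0$. We shall use *Yoeurp's lemma* [11, Proposition I.4.49]: if $L$ is a local martingale and $X$ is predictable, RCLL, of finite variation and null at $0$, then $[X,L]$ and $XL-\int L_-\,\mathrm dX$ are local martingales.

The price process $S\in\mathcal H^2_{\rm loc}(\mathrm P)$ has canonical decomposition $S=S_0+M+A$. Write $\langle M\rangle=\int c^M\,\mathrm dB$ and $A=\int a\,\mathrm dB$, where $B$, $c^M$ and $a$ are predictable, $B$ is increasing, RCLL and null at $0$, and $c^M$ is symmetric and nonnegative definite. On $\overline\Omega$, 'a.e.' refers to the $\sigma$-finite measure $\mathrm P_B=\mathrm P\otimes B$.

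The space $\Theta_S$ of *strategies* consists of all $S$-integrable $\vartheta$ with $G(\vartheta)\in\mathcal H^2(\mathrm P)$. Equivalently, $\vartheta$ is predictable and

$$\|\vartheta\|_\Theta:=\Big(\mathrm E\Big[\int_0^T\vartheta^\top c^M\vartheta\,\mathrm dB\Big]\Big)^{1/2}+\Big\|\int_0^T|\vartheta^\top a|\,\mathrm dB\Big\|_2<\infty .$$

Then $G(\vartheta)=M^\vartheta+A^\vartheta$ with $M^\vartheta=\int\vartheta\,\mathrm dM$ and $A^\vartheta=\int\vartheta^\top a\,\mathrm dB$. In particular, $\|G_t(\vartheta)\|_2\le\|\vartheta\|_\Theta$.

Fix stopping times $\tau_m$ that localise $S$ in $\mathcal H^2(\mathrm P)$ and increase stationarily to $T$ for every $\omega$. For predictable $\psi$ vanishing outside $[\![0,\tau_m]\!]$, we have $\|\psi\|_\Theta\le\text{const}_m\sup|\psi|$. For any predictable $\psi$, the sets

$$D_m(\psi):=\{|\psi|\le m\}\cap[\![0,\tau_m]\!]$$

increase to $\overline\Omega$.

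For a local martingale $N$ null at $0$ and a stopping time $\tau$, let ${}^\tau\mathcal E$ be the stochastic exponential of $N-N^\tau$. The stopping times $T_0=0$ and $T_{n+1}=\inf\{t>T_n\mid\Delta N_t=-1\}\wedge T$ increase stationarily to $T$. The explicit formula for the exponential [11, Theorem I.4.61] shows that

- ${}^\tau\mathcal E_t={}^\tau\mathcal E_s\,{}^s\mathcal E_t$ on $\{\tau\le s\}$, for $s\le t$;
- ${}^{T_n}\mathcal E\ne0$ on $[\![T_n,T_{n+1}[\![$, and ${}^{T_n}\mathcal E_-\neq0$ on $]\!]T_n,T_{n+1}]\!]$.

The following hypothesis is that of [7], with the definitions from [5] written out.

**Assumption 2.1.** There are a local martingale $N$ null at $0$ and a constant $\kappa\ge1$ such that

1. $\mathcal E$ is *regular*: ${}^{T_n}\mathcal E$ is a martingale for every $n\ge0$;
2. $\mathcal E$ satisfies $R_2(\mathrm P)$: $\mathrm E[({}^t\mathcal E_T)^2\mid\mathcal F_t]\le\kappa$ for every $t\in[0,T]$;
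3. $S$ is an *$\mathcal E$-local martingale*: $(S-S^{T_n})\,{}^{T_n}\mathcal E$ is a local martingale for every $n\ge0$.

The *constraints* are closed sets $C(\omega,t)\subseteq\mathbb R^d$ forming a predictable correspondence, which means that $\{C\cap F\ne\varnothing\}\in\mathcal P$ for all closed $F\subseteq\mathbb R^d$. Throughout, we suppose that

$$\Theta_S(C):=\{\vartheta\in\Theta_S\mid\vartheta(\omega,t)\in C(\omega,t)\text{ for all }(\omega,t)\}$$

is nonempty, and we fix $\varphi\in\Theta_S(C)$. Here are the two selection theorems that we need.

**Proposition 2.1.** (Castaing.) *There are predictable processes $\gamma^1,\gamma^2,\dots$ whose values at each $(\omega,t)$ form a dense subset of $C(\omega,t)$.*

*Proof.* This is [15, Theorem 1B]. ∎

Replace the $\gamma^j$ by the countably many processes equal to $\gamma^j$ on $D_m(\gamma^j)$ and to $\varphi$ elsewhere. We may thus assume that *every $\gamma^j$ lies in $\Theta_S(C)$*.

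**Proposition 2.2.** (Von Neumann, Aumann.) *For $\Gamma\in\mathcal P\otimes\mathcal B(\mathbb R^d)$, there is a predictable $\psi$ such that $\psi(\omega,t)$ lies in the section $\Gamma(\omega,t)$ for a.e. $(\omega,t)$ at which this section is nonempty.*

*Proof.* Theorems III.22 and III.23 of [2] give a selector that is measurable for the $\mathrm P_B$-completion of $\mathcal P$. Modify it on a null set. ∎

## 3. The closedness of the set of constrained gains

Assumption 2.1 is in force throughout this section. Let $(c^M)^+$ be the pseudoinverse of $c^M$, which is predictable as a Borel function of $c^M$. Then $\Pi:=c^M(c^M)^+$ is the orthogonal projection onto the range of $c^M$. We begin with some elementary consequences of the assumption. They are known from [5], and we include the proofs.

**Lemma 3.1.** (a) *For each $s\in[0,T]$, the process ${}^s\mathcal E$ is a square-integrable martingale.*

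(b) *If $Y=Y_0+G(\vartheta)$ with $Y_0\in L^2(\mathcal F_0)$ and $\vartheta\in\Theta_S$, then $\mathrm E[{}^s\mathcal E_t\,Y_t\mid\mathcal F_s]=Y_s$ for $s\le t$.*

(c) *We have $a=\Pi a$ a.e. Thus $a=c^M\lambda$ a.e. for $\lambda=(c^M)^+a$.*

*Proof.* (a) We may take $s<T$. By $R_2(\mathrm P)$, ${}^s\mathcal E_T\in L^2(\mathrm P)$. On the $\mathcal F_s$-measurable set $\{T_n\le s<T_{n+1}\}$, regularity gives for $t\ge s$

$${}^{T_n}\mathcal E_s\,\mathrm E[{}^s\mathcal E_T\mid\mathcal F_t]=\mathrm E[{}^{T_n}\mathcal E_T\mid\mathcal F_t]={}^{T_n}\mathcal E_s\,{}^s\mathcal E_t,$$

and the nonzero factor ${}^{T_n}\mathcal E_s$ cancels. These sets cover $\Omega$, and ${}^s\mathcal E=1$ on $[0,s]$.

(b) For a semimartingale $X$ and a stopping time $\tau$, the product rule reads

$$(X-X^\tau)\,{}^\tau\mathcal E=\int(X-X^\tau)_-\,\mathrm d\,{}^\tau\mathcal E+\int{}^\tau\mathcal E_-\mathbb I_{]\!]\tau,T]\!]}\,\mathrm d(X+[X,N]).\tag{3.1}$$

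The first integral is a local martingale. For $X=S$ and $\tau=T_n$, so is the left-hand side, and hence so is the second integral. Integrate against it the process $\mathbb I_{]\!]T_n,T_{n+1}]\!]}/{}^{T_n}\mathcal E_-$, which is left continuous with right limits and therefore locally bounded. Summing over $n$, we find that

$$S-S_0+[S,N]\ \text{ is a local martingale.}\tag{3.2}$$

If $\vartheta\in\Theta_S$ is bounded, then $Y+[Y,N]$ is a local martingale by (3.2), and so is $(Y-Y^s)\,{}^s\mathcal E$ by (3.1). Both factors have square-integrable suprema by Doob's inequality, so the product is a martingale. Hence $\mathrm E[{}^s\mathcal E_t(Y_t-Y_s)\mid\mathcal F_s]=0$, which together with (a) is the claim. The general case follows because $\vartheta\mathbb I_{\{|\vartheta|\le n\}}\to\vartheta$ for $\|\cdot\|_\Theta$.

(c) Let $\psi$ be a column of $\mathrm{Id}-\Pi$. It is bounded and $\int\psi\,\mathrm dM=0$, so $X:=\int\psi\,\mathrm dS=\int\psi^\top a\,\mathrm dB$ is predictable and of finite variation. By (3.2) and Yoeurp's lemma, $X+[X,N]$ and $[X,N]$ are local martingales. Hence so is $X$, which forces $X=0$ and $\psi^\top a=0$ a.e. ∎

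By part (c), every predictable $\vartheta$ satisfies

$$\|\vartheta\|_\Theta=\|\Pi\vartheta\|_\Theta,\qquad\text{and}\qquad\|\vartheta\|_\Theta=0\iff\Pi\vartheta=0\ \text{ a.e.}\tag{3.3}$$

So $\vartheta$ is $S$-integrable with $G(\vartheta)=0$ exactly when $\Pi\vartheta=0$ a.e. This is the defining property of the *projection $\Pi^S$ on the predictable range of $S$* in [6], [7]. Testing it on the columns of $\mathrm{Id}-\Pi$ and $\mathrm{Id}-\Pi^S$ shows that $\Pi=\Pi^S$ a.e.

The next lemma is the key step.

**Lemma 3.2.** *Let $\mathrm E_0,\dots,\mathrm E_n$ be the conditional expectations of a discrete filtration. Let $(Y_k)_{0\le k\le n}$ and $(z_k)_{1\le k\le n}$ be adapted and square-integrable, and let $(q_k)_{0\le k\le n}$ be adapted with $1\le q_k\le\kappa$. Suppose that, for $k=1,\dots,n$,*

$$\mathrm E_{k-1}[z_k]=1,\qquad\mathrm E_{k-1}[z_kY_k]=Y_{k-1},\qquad\mathrm E_{k-1}[z_k^2q_k]=q_{k-1}.\tag{3.4}$$

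*Then each of the two numbers*

$$\alpha:=\|Y_n\|_2,\qquad\beta:=\Big(\mathrm E\Big[Y_0^2+\sum_{k=1}^n(Y_k-Y_{k-1})^2\Big]\Big)^{1/2}$$

*is at most $4\kappa-1$ times the other.*

*Proof.* Put $w_k:=2q_k-1\in[1,2\kappa-1]$ and $\sigma_k^2:=\mathrm E_{k-1}[(1-z_k)^2]$. By (3.4),

$$0<\mathrm E_{k-1}[z_k^2w_k]=2q_{k-1}-(1+\sigma_k^2)=w_{k-1}-\sigma_k^2 .$$

The conditional Cauchy–Schwarz inequality, applied to $Y_{k-1}=\mathrm E_{k-1}[z_kY_k]$, therefore gives

$$\mathrm E_{k-1}\Big[\frac{Y_k^2}{w_k}\Big]\ge\frac{Y_{k-1}^2}{w_{k-1}-\sigma_k^2}\ge\frac{Y_{k-1}^2}{w_{k-1}}+\frac{Y_{k-1}^2\sigma_k^2}{w_{k-1}^2}.$$

Taking expectations and summing over $k$, we obtain

$$\sum_{k=1}^n\mathrm E[Y_{k-1}^2(1-z_k)^2]\le(2\kappa-1)^2\alpha^2.\tag{3.5}$$

On the other hand, since $\mathrm E_{k-1}[z_k(Y_k-Y_{k-1})]=0$,

$$\alpha^2-\beta^2=2\sum_{k=1}^n\mathrm E[Y_{k-1}(Y_k-Y_{k-1})]=2\sum_{k=1}^n\mathrm E[Y_{k-1}(1-z_k)(Y_k-Y_{k-1})],$$

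where the last products are integrable by (3.5). The Cauchy–Schwarz inequality and (3.5) now yield $|\alpha^2-\beta^2|\le(4\kappa-2)\alpha\beta$. As $\min(\alpha,\beta)^2\le\alpha\beta$, we conclude that $\max(\alpha,\beta)^2\le(4\kappa-1)\alpha\beta$. ∎

Sampling a wealth process along a partition turns this into a norm inequality for strategies.

**Proposition 3.1.** *For all $Y_0\in L^2(\mathcal F_0)$ and $\vartheta\in\Theta_S$,*

$$\|Y_0\|_2+\|\vartheta\|_\Theta\le18\kappa^2\,\|Y_0+G_T(\vartheta)\|_2.\tag{3.6}$$

*Proof.* Let $Y=Y_0+G(\vartheta)$, $K=4\kappa-1$ and $t_k=kT/n$. Set

$$z_k={}^{t_{k-1}}\mathcal E_{t_k},\qquad q_k=\mathrm E[({}^{t_k}\mathcal E_T)^2\mid\mathcal F_{t_k}].$$

Then $1\le q_k\le\kappa$ by Lemma 3.1(a), Jensen's inequality and $R_2(\mathrm P)$. The first two identities in (3.4) hold for $(Y_{t_k})$ by Lemma 3.1. The third holds because ${}^{t_{k-1}}\mathcal E_T=z_k\,{}^{t_k}\mathcal E_T$. So Lemma 3.2 applies.

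For a semimartingale $X$, the sums $Q_n(X)=\sum_k(X_{t_k}-X_{t_{k-1}})^2$ converge to $[X]_T$ in probability [11, Theorem I.4.47]. For $X=M^\vartheta$, they have the same expectation as their limit, so they converge in $L^1$ by Scheffé's lemma. The bound $Q_n(Y)\le2Q_n(M^\vartheta)+2(\int_0^T|\mathrm dA^\vartheta|)^2$ then shows that $(Q_n(Y))$ is uniformly integrable. Letting $n\to\infty$ in Lemma 3.2 gives

$$\beta\le K\|Y_T\|_2\quad\text{and}\quad\|Y_T\|_2\le K\beta,\qquad\text{where now }\beta^2:=\mathrm E\big[Y_0^2+[Y]_T\big].\tag{3.7}$$

It remains to bound the left-hand side of (3.6) by a multiple of $\beta$. Clearly $\|Y_0\|_2\le\beta$. By Yoeurp's lemma, $[M^\vartheta,A^\vartheta]$ is a local martingale. It is dominated by $[M^\vartheta]_T^{1/2}\int_0^T|\mathrm dA^\vartheta|\in L^1(\mathrm P)$, so it has mean zero. Hence $\|M_T^\vartheta\|_2^2\le\mathrm E[[Y]_T]\le\beta^2$.

For the drift, let $\varepsilon=1$ where $\vartheta^\top a\ge0$ and $\varepsilon=-1$ elsewhere. Then

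$$\int_0^T|\vartheta^\top a|\,\mathrm dB=G_T(\varepsilon\vartheta)-M_T^{\varepsilon\vartheta}.$$

Changing signs does not affect quadratic variations. So $\|M^{\varepsilon\vartheta}_T\|_2\le\beta$, and the second inequality in (3.7), applied to $G(\varepsilon\vartheta)$, gives $\|G_T(\varepsilon\vartheta)\|_2\le K\beta$. Altogether,

$$\|Y_0\|_2+\|\vartheta\|_\Theta\le(K+3)\beta\le K(K+3)\|Y_T\|_2\le18\kappa^2\|Y_T\|_2.\qquad∎$$

We can now prove the closedness theorem. The three spaces in [7, Theorem 3.1] correspond to $\mathcal I=\{0\}$, $\mathcal I=\mathbb R$ and $\mathcal I=L^2(\mathcal B_0)$ for a $\sigma$-field $\mathcal B_0\subseteq\mathcal F_0$. Convexity of $C$ is not required.

**Theorem 3.1.** *Let $S\in\mathcal H^2_{\rm loc}(\mathrm P)$ satisfy Assumption 2.1, and let $C$ be a predictable closed-valued correspondence with $\Theta_S(C)\neq\varnothing$. Let $\mathcal I$ be a nonempty closed subset of $L^2(\mathcal F_0)$. Then $\mathcal I+G_T(\Theta_S(C))$ is closed in $L^2(\mathrm P)$ if and only if $\Pi(\omega,t)C(\omega,t)$ is closed for $\mathrm P_B$-a.e. $(\omega,t)$.*

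*Proof.* *Sufficiency.* Let $Y_0^n+G_T(\vartheta^n)\to H$ in $L^2(\mathrm P)$, with $Y_0^n\in\mathcal I$ and $\vartheta^n\in\Theta_S(C)$. By (3.6), $(Y_0^n)$ converges to some $Y_0\in\mathcal I$, and $(\vartheta^n)$ is Cauchy for $\|\cdot\|_\Theta$. In particular, $(c^M)^{1/2}\vartheta^n$ converges in $L^2(\mathrm P_B)$, and hence a.e. after passing to a subsequence. Multiplying by the pseudoinverse of $(c^M)^{1/2}$ shows that $\Pi\vartheta^n$ converges a.e. to a predictable $\psi$. By Fatou's lemma and (3.3),

$$\|\psi-\vartheta^n\|_\Theta\le\liminf_{k\to\infty}\|\vartheta^k-\vartheta^n\|_\Theta\longrightarrow0\qquad\text{as }n\to\infty .$$

Thus $\psi\in\Theta_S$ and $H=Y_0+G_T(\psi)$.

Since $\Pi C$ is a.e. closed, we have $\psi\in\Pi C$ a.e. So almost every section of the measurable set

$$\{(\omega,t,y)\mid\inf\nolimits_j|y-\gamma^j(\omega,t)|=0,\ \Pi(\omega,t)y=\psi(\omega,t)\}$$

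is nonempty. Take a selector $\vartheta$ from Proposition 2.2, and replace it by $\varphi$ on the predictable null set where it is not in $C$. By (3.3), $\vartheta\in\Theta_S(C)$ and $G(\vartheta)=G(\psi)$. Hence $H\in\mathcal I+G_T(\Theta_S(C))$.

*Necessity.* With $\inf\varnothing=\infty$, the functions

$$\rho_m(\omega,t,y):=\inf\{|y-\Pi(\omega,t)\gamma^j(\omega,t)|\ :\ j\in\mathbb N,\ |\gamma^j(\omega,t)|\le m\}$$

are $\mathcal P\otimes\mathcal B(\mathbb R^d)$-measurable. A point $y$ lies in the closure $\overline{\Pi C}$ exactly when $\inf_m\rho_m=0$. Because bounded sequences in $C$ have cluster points in $C$, it lies in $\Pi C$ exactly when $\rho_m=0$ for some $m$. So Proposition 2.2 applies to the set with sections $\overline{\Pi C}\setminus\Pi C$.

Take a selector $\psi$ of this set, and replace it by $\Pi\varphi$ on the predictable set where it is not in $\overline{\Pi C}$. Then $\psi\in\overline{\Pi C}$ everywhere, so that $\psi=\Pi\psi$. Moreover, $\psi\notin\Pi C$ at almost every point where $\Pi C$ is not closed. It therefore suffices to show that $\psi\in\Pi C$ a.e.

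Fix $m$, and put $D=D_m(\psi)$ and $\tilde\psi=\psi\mathbb I_D+\varphi\mathbb I_{D^c}\in\Theta_S$. On $D$, let $\vartheta^n$ be the first $\gamma^j$ with $|\Pi\gamma^j-\psi|<1/n$. On $D^c$, let $\vartheta^n=\varphi$. Then $\vartheta^n$ is predictable and $C$-valued, and

$$|\Pi(\vartheta^n-\tilde\psi)|\le\tfrac1n\mathbb I_{[\![0,\tau_m]\!]}.$$

By (3.3), $\vartheta^n\in\Theta_S(C)$ and $G_T(\vartheta^n)\to G_T(\tilde\psi)$ in $L^2(\mathrm P)$. Pick $Y_0\in\mathcal I$. The assumed closedness gives $Y_0'\in\mathcal I$ and $\vartheta\in\Theta_S(C)$ with $Y_0+G_T(\tilde\psi)=Y_0'+G_T(\vartheta)$. By (3.6) and (3.3), $\psi=\Pi\vartheta\in\Pi C$ a.e. on $D$. Letting $m\to\infty$ finishes the proof. ∎

## 4. Existence of an optimal strategy

For convex constraints, the projection theorem in Hilbert space now solves the hedging problem.

**Corollary 4.1.** *In the setting of Theorem 3.1, let $C$ have convex values and let $\mathcal I$ be convex, for instance $\mathcal I=\{x\}$ or $\mathcal I=\mathbb R$. Then $\mathrm E[|Y_0+G_T(\vartheta)-H|^2]$ attains its minimum over $\mathcal I\times\Theta_S(C)$ for every $H\in L^2(\mathrm P)$ if and only if $\Pi C$ is a.e. closed.*

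*Proof.* A nonempty convex subset of a Hilbert space contains a nearest point to every $H$ exactly when it is closed. Apply Theorem 3.1. ∎

**Remark 4.1.** The condition on $\Pi C$ is not listed in the existence result [7, Theorem 4.1]. It is used in the proof given there, and by the corollary it cannot be omitted.

## 5. Convex duality

Fix $H\in L^2(\mathrm P)$. For a nonempty subset $\mathfrak K$ of $L^2(\mathrm P)$ or of $\mathbb R^d$, let $\delta(h|\mathfrak K)=\sup_{k\in\mathfrak K}(h,k)$ be its support function for the respective scalar product. As in [7], we treat random variables first and processes afterwards.

### 5.1. The static problem

Let $\mathcal G_c\subseteq L^2(\mathrm P)$ be nonempty, closed and convex. Suppose that it admits a signed martingale measure, in the sense that

$$\text{some }h^0\in L^2(\mathrm P)\text{ satisfies }\mathrm E[h^0]=1\text{ and }\mathrm E[h^0g]=0\text{ for all }g\in\mathcal G_c.\tag{5.1}$$

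With $\Psi(h):=\mathrm E[\frac12h^2-hH]+\delta(h|\mathcal G_c)$, the primal and dual problems are

$$u(x):=\sup_{g\in\mathcal G_c}\mathrm E\big[-\tfrac12|x+g-H|^2\big],\qquad v(y):=\inf\{\Psi(h)\mid h\in L^2(\mathrm P),\ \mathrm E[h]=y\}.$$

**Theorem 5.1.** *Let $\mathcal G_c$ be nonempty, closed and convex, and assume (5.1).*

(a) *For each $x\in\mathbb R$, the primal problem has a unique solution $\hat g(x)$, and $y\mapsto v(y)+xy$ has a unique minimiser $\hat y(x)$. For each $y\in\mathbb R$, the dual problem has a unique solution. For $y=\hat y(x)$, this solution is $\hat h(x)=H-x-\hat g(x)$.*

(b) *We have $u(x)=\inf_y\{v(y)+xy\}$ and $v(y)=\sup_x\{u(x)-xy\}$. Both functions are continuously differentiable, with $u'(x)=\hat y(x)$ and $v'(\hat y(x))=-x$. Moreover, $u$ is strictly concave and $v$ is strictly convex.*

(c) *We have $\mathrm E[(x+\hat g(x))\hat h(x)]=x\hat y(x)+\delta(\hat h(x)|\mathcal G_c)$.*

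*Proof.* Let $\hat g(x)$ be the projection of $H-x$ onto $\mathcal G_c$, which is the unique primal solution. *Define* $\hat h(x):=H-x-\hat g(x)$ and $\hat y(x):=\mathrm E[\hat h(x)]$. Then $u(x)=-\frac12\|\hat h(x)\|_2^2$, and the variational inequality for the projection says that

$$\delta(\hat h(x)|\mathcal G_c)=\mathrm E[\hat h(x)\hat g(x)].\tag{5.2}$$

This is (c). Completing the square gives, for every $h\in L^2(\mathrm P)$,

$$\Psi(h)+x\mathrm E[h]-u(x)=\tfrac12\|h-\hat h(x)\|_2^2+\big(\delta(h|\mathcal G_c)-\mathrm E[h\hat g(x)]\big).\tag{5.3}$$

Both terms on the right are nonnegative, and both vanish at $h=\hat h(x)$. Hence $\hat h(x)$ is the unique dual solution for $y=\hat y(x)$. Since $\|h-\hat h(x)\|_2\ge|\mathrm E[h]-\hat y(x)|$, we also obtain

$$v(y)+xy\ge u(x)\quad\text{for all }x,y,\quad\text{with equality exactly when }y=\hat y(x).\tag{5.4}$$

Now take $x\ne x'$, and let $\Delta$ denote the difference between the values at $x$ and at $x'$. Using (5.2) at both points gives $\mathrm E[\Delta\hat h\,\Delta\hat g]\ge0$. As $\Delta\hat h=-\Delta x-\Delta\hat g$, it follows that

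$$\|\Delta\hat h\|_2^2\le-\Delta x\,\Delta\hat y.$$

The left-hand side is at least $(\Delta\hat y)^2$. It is also at least $(\Delta x)^2/\|h^0\|_2^2$, because $\mathrm E[h^0\Delta\hat h]=-\Delta x$. Therefore

$$\|h^0\|_2^{-2}\le-\Delta\hat y/\Delta x\le1,$$

so $\hat y$ is a strictly decreasing homeomorphism of $\mathbb R$. In particular, every $y$ is of the form $\hat y(x)$. With (5.4), this proves (a) and both conjugacy relations.

Finally, (5.4) shows that the difference quotient of $u$ between $x$ and $x'$ lies between $\hat y(x)$ and $\hat y(x')$. Likewise, that of $v$ between $\hat y(x)$ and $\hat y(x')$ lies between $-x$ and $-x'$. So $u'=\hat y$, and $-v'$ is the inverse function of $\hat y$. This gives the rest of (b). ∎

In view of the derivatives in (b), the three relations (5.11) of [7] are all restatements of (c).

### 5.2. The dynamic problem

We return to the market, with $\mathcal G_c=G_T(\Theta_S(C))$. As in [7, Section 5.2], we assume that $\mathcal F=\mathcal F_T$. Then $Z\mapsto Z_T$ identifies the space $\mathcal M^2(\mathrm P)$ of square-integrable martingales with $L^2(\mathrm P)$. For $Z\in\mathcal M^2(\mathrm P)$ with Kunita–Watanabe decomposition $Z=Z_0+\int\eta\,\mathrm dM+R$, put

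$$\zeta^Z:=c^M\eta+Z_-a .$$

Under Assumption 2.1, Lemma 3.1(c) gives $\zeta^Z=c^M(\eta+Z_-\lambda)$ a.e., which is the form used in [7].

**Lemma 5.1.** *Let $Z\in\mathcal M^2(\mathrm P)$.*

(a) *For $\vartheta\in\Theta_S$, we have $\vartheta^\top\zeta^Z\in L^1(\mathrm P_B)$, and $G(\vartheta)Z-\int\vartheta^\top\zeta^Z\,\mathrm dB$ is a martingale.*

(b) *We have $\delta(Z_T|\mathcal G_c)=\mathrm E[\int_0^T\delta(\zeta^Z|C)\,\mathrm dB]$ in $(-\infty,\infty]$.*

*Proof.* (a) The process in question is the sum of

$$M^\vartheta Z-\langle M^\vartheta,Z\rangle\qquad\text{and}\qquad A^\vartheta Z-\int Z_-\,\mathrm dA^\vartheta .$$

Since $M^\vartheta$ and $Z$ are in $\mathcal M^2(\mathrm P)$, the first is a martingale, and $\langle M^\vartheta,Z\rangle=\int\vartheta^\top c^M\eta\,\mathrm dB$ has integrable variation. The second is a local martingale by Yoeurp's lemma. It is a martingale because both $|A^\vartheta Z|$ and the variation of $\int Z_-\,\mathrm dA^\vartheta$ are bounded by $\sup_t|Z_t|\int_0^T|\mathrm dA^\vartheta|\in L^1(\mathrm P)$.

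(b) The process $\delta(\zeta^Z|C)=\sup_j(\gamma^j)^\top\zeta^Z$ is predictable and bounded below by the integrable process $(\gamma^1)^\top\zeta^Z$. Part (a) gives '$\le$'. For the converse, let $\vartheta^n$ be, at each point, the first of $\gamma^1,\dots,\gamma^n$ that maximises $(\gamma^j)^\top\zeta^Z$. Then $\vartheta^n\in\Theta_S(C)$ and $(\vartheta^n)^\top\zeta^Z\uparrow\delta(\zeta^Z|C)$. Part (a) and monotone convergence give '$\ge$'. ∎

By part (b), the dual problem can be written as

$$v(y)=\inf_{Z\in\mathcal M^2(\mathrm P),\ \mathrm E[Z_0]=y}\ \mathrm E\Big[\tfrac12Z_T^2-Z_TH+\int_0^T\delta(\zeta^Z|C)\,\mathrm dB\Big].\tag{5.5}$$

**Theorem 5.2.** *Let $\mathcal F=\mathcal F_T$, and let $S\in\mathcal H^2_{\rm loc}(\mathrm P)$ satisfy Assumption 2.1. Let $C$ be a predictable correspondence with closed convex values such that $\Theta_S(C)\ne\varnothing$ and $\Pi C$ is $\mathrm P_B$-a.e. closed. Fix $H\in L^2(\mathrm P)$ and $x\in\mathbb R$.*

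(a) *There is a maximiser $\hat\vartheta$ of $\mathrm E[-\frac12|x+G_T(\vartheta)-H|^2]$ over $\Theta_S(C)$. The function $y\mapsto v(y)+xy$ has a unique minimiser $\hat y(x)$, and (5.5) has a unique solution $\hat Z$ for $y=\hat y(x)$. All maximisers $\hat\vartheta$ have the same gains process, and*

$$x+G_T(\hat\vartheta)=H-\hat Z_T .$$

(b) *The value functions $u$ and $v$ are conjugate in the sense of Theorem 5.1(b) and continuously differentiable. Moreover, $u$ is strictly concave and $v$ is strictly convex.*

(c) *For every maximiser $\hat\vartheta$, we have $\hat\vartheta^\top\zeta^{\hat Z}=\delta(\zeta^{\hat Z}|C)$ $\mathrm P_B$-a.e., and*

$$(x+G(\hat\vartheta))\hat Z-\int\delta(\zeta^{\hat Z}|C)\,\mathrm dB$$

*is a martingale.*

*Proof.* The set $\mathcal G_c$ is nonempty and convex, and it is closed by Theorem 3.1. By Lemma 3.1, (5.1) holds with $h^0={}^0\mathcal E_T$. So Theorem 5.1 gives (a) and (b) with $\hat Z_T=\hat h(x)$, and (3.6) shows that the optimal terminal gain determines the gains process.

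For (c), Lemma 5.1 and (5.2) yield

$$\mathrm E\Big[\int_0^T\big(\delta(\zeta^{\hat Z}|C)-\hat\vartheta^\top\zeta^{\hat Z}\big)\,\mathrm dB\Big]=\delta(\hat Z_T|\mathcal G_c)-\mathrm E[\hat Z_TG_T(\hat\vartheta)]=0 .$$

The integrand is nonnegative, so it vanishes a.e. The martingale property then follows from Lemma 5.1(a). ∎

### 5.3. Related work

Theorems 3.1, 5.1 and 5.2 are due to Czichowsky and Schweizer [7], as are the formulation of the dual problem and the content of Lemma 5.1. Apart from its explicit constant, Proposition 3.1 is due to Choulli, Krawczyk and Stricker [5, Theorem 4.9], who develop Doob and Burkholder–Davis–Gundy inequalities for $\mathcal E$-martingales. Our contribution is the shorter route to these results.

The closest precursor of Lemma 3.2 comes from the theory of weights. If $\mathcal E(N)>0$ and $\mathrm{dQ}=\mathcal E(N)_T\,\mathrm{dP}$, then $R_2(\mathrm P)$ is the Muckenhoupt condition $A_2$ under $\mathrm Q$ for the weight $\mathrm{dP}/\mathrm{dQ}$, and (3.7) is a weighted square function inequality. For dyadic martingales, and for continuous martingales and weights, Bañuelos and Osękowski [1] prove the two directions with separate Bellman functions whose concavity is checked through their Hessians. The function in [1, Section 2.3] contains, in our notation, the term $Y^2/(q-\frac12)^r$ with an exponent $r<1$ depending on $\kappa$. The shift of $q$ by $\frac12$ is thus theirs. Lemma 3.2 takes $r=1$ and aims first at (3.5) rather than at the square function. The concavity check then reduces to the Cauchy–Schwarz inequality, which allows arbitrary jumps and signed $z_k$, and (3.5) yields both directions.

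For positive weights and martingales with jumps, Domelevo and Petermichl obtain estimates with sharp dependence on the weight, by sparse domination [9] and by a Bellman function [10]. See also Chen, Jiao, Quan and Wu [4] for square functions in $L^p$. Those results reach further than (3.7) in other directions, but they are formulated for positive weights. Assumption 2.1 allows densities that vanish or change sign.

The remaining steps adapt known ideas. Recovering the variation of the drift by a change of sign is standard for $\mathcal H^2$-semimartingales; see [14, Chapter IV]. The projection on the predictable range and the approximation of a selector of $\overline{\Pi C}\setminus\Pi C$ come from [6]. That paper treats arbitrary semimartingales, whereas here (3.3) and (3.6) let us argue directly. Identity (5.3) is an instance of Moreau's decomposition [13]. Lemma 5.1(b) is an interchange of supremum and integral of the kind studied by Rockafellar [15].

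Later closedness results dispense with $R_2(\mathrm P)$; see [8, Theorem 2.16] and, without constraints, Černý and Czichowsky [3]. They concern a larger space of strategies, defined by approximation. They do not show that the limiting strategy lies in $\Theta_S$, and so they do not contain Theorem 3.1.

## References

[1] BAÑUELOS, R. AND OSĘKOWSKI, A. (2016). Sharp weighted $L^2$ inequalities for square functions. arXiv:1603.07618.

[2] CASTAING, C. AND VALADIER, M. (1977). *Convex Analysis and Measurable Multifunctions* (Lecture Notes Math. **580**). Springer, Berlin.

[3] ČERNÝ, A. AND CZICHOWSKY, C. (2024). The law of one price in quadratic hedging and mean-variance portfolio selection. arXiv:2210.15613.

[4] CHEN, W., JIAO, Y., QUAN, X. AND WU, L. (2026). Sharp weighted norm estimates for martingale square functions. arXiv:2605.09372.

[5] CHOULLI, T., KRAWCZYK, L. AND STRICKER, C. (1998). $\mathcal E$-martingales and their applications in mathematical finance. *Ann. Prob.* **26,** 853–876.

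[6] CZICHOWSKY, C. AND SCHWEIZER, M. (2011). Closedness in the semimartingale topology for spaces of stochastic integrals with constrained integrands. In *Séminaire de Probabilités XLIII* (Lecture Notes Math. **2006**), Springer, Berlin, pp. 413–436.

[7] CZICHOWSKY, C. AND SCHWEIZER, M. (2012). Convex duality in mean-variance hedging under convex trading constraints. *Adv. Appl. Prob.* **44,** 1084–1112.

[8] CZICHOWSKY, C. AND SCHWEIZER, M. (2013). Cone-constrained continuous-time Markowitz problems. *Ann. Appl. Prob.* **23,** 764–810. Numbering as in arXiv:1206.0243.

[9] DOMELEVO, K. AND PETERMICHL, S. (2016). Continuous-time sparse domination. arXiv:1607.06319.

[10] DOMELEVO, K. AND PETERMICHL, S. (2019). Differential subordination under change of law. *Ann. Prob.* **47,** 896–925.

[11] JACOD, J. AND SHIRYAEV, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edn. Springer, Berlin.

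[12] MÉMIN, J. (1980). Espaces de semi martingales et changement de probabilité. *Z. Wahrscheinlichkeitsth.* **52,** 9–39.

[13] MOREAU, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93,** 273–299.

[14] PROTTER, P. E. (2005). *Stochastic Integration and Differential Equations*, 2nd edn. Springer, Berlin.

[15] ROCKAFELLAR, R. T. (1976). Integral functionals, normal integrands and measurable selections. In *Nonlinear Operators and the Calculus of Variations* (Lecture Notes Math. **543**), Springer, Berlin, pp. 157–207.
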